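# Locating Outliers in Large Matrices Below the Completion Threshold

Claude

*Autonomous unpublished manuscript*

*Abstract*—We ask what fraction $p$ of the entries of an $n_1\times n_2$ matrix must be observed to locate the columns lying outside an unknown $r$-dimensional subspace. Existing guarantees need $p\gtrsim r/\min\{n_1,n_2\}$, the rate required for matrix completion. For columns that are not spiky and outliers at a fixed distance from the subspace, we show that the threshold is, up to logarithmic factors,

$$p^\star=\frac{\sqrt r}{n_1}+\min\left\{\frac{r}{\sqrt{n_1n_2}},\ \frac{\sqrt r}{n_1^{1/2}n_2^{1/4}}\right\}.$$

Polynomial-time methods attain this rate in the presence of noise: for every spectrum when $r\le\sqrt{n_2}$, and under a conditioning assumption at larger ranks. The converse is information-theoretic and holds for noise-free data with at most one outlier. In particular, about $\sqrt r$ entries per column are necessary and sufficient in wide matrices.

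## I. INTRODUCTION

We study outlier identification from a small random subset of the entries of

$$\mathbf M=\mathbf L+\mathbf C+\mathbf N\in\mathbb R^{n_1\times n_2}. \tag{1}$$

Here $\mathbf L$ has rank $r$ and column space $\mathcal L$, and $\mathbf N$ is noise. The nonzero columns of $\mathbf C$ are the outliers. They are indexed by $\mathcal I_{\mathbf C}$, and $\mathbf L$ vanishes on them. We observe the entries in a known set $\Omega$, which contains each position independently with probability $p$, independently of $\mathbf M$. The goal is to find $\mathcal I_{\mathbf C}$ exactly.

Li and Haupt [1] emphasize that this goal does not include recovering the inliers or their subspace. Yet their method for missing data, RACOS-I, is guaranteed only at observation rates where the inliers could be completed. It projects the observed part of each column away from the corresponding rows of a learned subspace. For a generic subspace, this projection is zero whenever the column has at most $r$ observed entries.

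This raises a question: *can outliers be located when far too few entries are available to recover the inliers?*

### A. Overview of Our Contribution

We prove that the threshold is $p^\star$, up to logarithmic factors, when the incoherence and separation parameters are constant. Four cases illustrate the answer.

- **Wide matrices.** If $n_2\ge rn_1$, about $\sqrt r$ entries per column are necessary and sufficient. Every such column, outlier or not, typically agrees exactly with some vector of $\mathcal L$ on its observed entries.
- **Tall matrices.** If $n_1\gg n_2\ge r^2$, the threshold is $r/\sqrt{n_1n_2}$. For very tall matrices, most rows are then never observed.
- **Square matrices of large rank.** If $n_1=n_2\ll r^2$, the threshold is $\sqrt r\,n_2^{1/4}\ll r$ entries per column. The total number of observations is far below the number of parameters of $\mathcal L$.
- **Square matrices of small rank.** If $n_1=n_2\ge r^2$, locating outliers is as hard as completion.

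Our guarantees allow noise and missing entries together, a setting left for future work in [1].

### B. Algorithm for Arbitrary Spectra

A *copy at rate $q$* is the matrix $q^{-1}\mathbf P_{\Omega'}(\mathbf M)$, where $\Omega'$ is a Bernoulli($q$) mask and $\mathbf P_{\Omega'}$ zeroes the entries outside it. A copy has independent entries and mean $\mathbf M$.

Independent copies whose rates sum to at most $p$ can be generated from the data. The union of their masks has rate at most $p$, so it can be coupled to lie inside $\Omega$. We draw the masks from their conditional law given $\Omega$.

For a column $m_j$ of $\mathbf M$, the first method estimates the ridge residual

$$\begin{aligned}R_j&=\min_x\ \|m_j-\mathbf Mx\|^2+\lambda\|x\|^2=\lambda\, m_j^T(\mathbf{MM}^T+\lambda I)^{-1}m_j\\&=\|m_j\|^2-m_j^T\mathbf M(\mathbf M^T\mathbf M+\lambda I)^{-1}\mathbf M^Tm_j .\end{aligned}\tag{2}$$

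Step 1 approximates the smaller of the two Gram matrices. Step 2 evaluates the quadratic form on two independent copies of the column, without fitting its coefficients.

---
**Algorithm 1** Ridge Residual Estimation

**Input:** the observations and $p,\tau,\lambda,\delta$

**Initialize:** $\varepsilon=\tau^2/100$, $J=\lceil 8\log(2(n_1+n_2)/\delta)\rceil$, $q=p/(8J)$. Let $X=\mathbf M$ if $n_1\le n_2$, and $X=\mathbf M^T$ otherwise.

**Step 1.** Draw copies $X_1,X_2$ of $X$ at rate $p/4$, and set $\widehat G=(X_1X_2^T+X_2X_1^T)/2$. Set $Z=\sum(\gamma+\lambda)^{-1}vv^T$, summed over the orthonormal eigenpairs $(\gamma,v)$ of $\widehat G$ with $\gamma>4\varepsilon\lambda$.

**Step 2.** Repeat $J$ times: draw fresh copies $A,A',B,B'$ of $\mathbf M$ at rate $q$, and for each $j$ form $q\|A_{:,j}\|^2-T_j$, where

$$T_j=\begin{cases}A_{:,j}^T\,\widehat GZ\,A'_{:,j},& n_1\le n_2,\\ (B^TA_{:,j})^TZ\,(B'^TA'_{:,j}),& n_1>n_2.\end{cases}$$

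Let $\widehat z_j$ be the median of the $J$ values.

**Output:** $\widehat{\mathcal I}_{\mathbf C}=\{j:\widehat z_j>\tau^2/5\}$

---

### C. Algorithm for Large Ranks

When $r\gg\sqrt{n_2}$, Step 1 needs more data than the location problem does. The second method omits it and estimates $\|\mathbf M^Tm_j\|^2$ directly, by summing products of entries around 4-cycles through column $j$.

---
**Algorithm 2** Four-Cycle Scoring

**Input:** the observations and $p,\tau,\sigma,\delta$

Run Step 2 of Algorithm 1 with $T_j=\sigma^{-2}\langle B^TA_{:,j},\,B'^TA'_{:,j}\rangle$.

**Output:** $\widehat{\mathcal I}_{\mathbf C}=\{j:\widehat z_j>\tau^2/2\}$

---

### D. Comparison with Existing Works

Table I compares observation rates. The methods of [1], [2] handle outliers arbitrarily close to $\mathcal L$ in noise-free data, and [2] also lets an adversary choose the observed entries of outlier columns. We assume a fixed separation, as [1] does for noisy data, together with flat columns and a random mask. We know of no earlier guarantee for locating outliers below the completion rate.

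TABLE I: OBSERVATION RATES, OMITTING LOGARITHMS AND STRUCTURAL CONSTANTS

| Method | Task | Rate $p$ |
|---|---|---|
| RACOS-I [1] ($n_1\le n_2$) | Locate outliers | $r/n_1$ |
| Manipulator Pursuit [2] | Locate and complete | $r/\min\{n_1,n_2\}$ |
| Matched detection [3] | Test a column, $\mathcal L$ known | $r/n_1$ |
| This paper | Locate outliers | $p^\star$, with a converse |

Several of our ingredients are known.

- Explained variance in a $d$-dimensional regression can be estimated from about $\sqrt d$ samples, as shown by Dicker [4] and by Kong and Valiant [5]. This idea underlies the term $\sqrt r/n_1$.
- Estimation of the smaller Gram matrix at rate about $r/\sqrt{n_1n_2}$, without outliers, is studied in [6]–[9]. Our relative-error version avoids dependence on the condition number.
- The quantity $R_j/\lambda$ is a ridge leverage score [10], and $\|\mathbf M^Tm_j\|$ is essentially the full-data statistic of Coherence Pursuit [11].

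Most of our technical work is in the converse. The noise-free lower bound of [7] concerns rank one. Brennan, Bresler and Huang [12] determine when an *entire* masked Gaussian product is close to independent noise, and identify the role of 4-cycles. We start from their second-moment approach. However, we must work at rates where the entire matrix is easily distinguished from noise while a single replaced column remains undetectable. Lemma III.4 bounds the relative entropy in that regime.

### E. Notation

Let $n=n_1+n_2$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf P_{\mathcal L}$ for orthogonal projection onto $\mathcal L$. The symbol $\lesssim$ hides an absolute constant. KL and TV denote relative entropy and total variation distance.

## II. MAIN RESULTS

### A. Preliminary Assumptions

**Definition II.1** (Flatness). *The matrix $\mathbf M$ is **$\nu$-flat**, for $\nu\ge1$, if $\|m_j\|\le1$ and $\mathbf M_{ij}^2\le\nu/n_1$ for all $i,j$.*

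The first bound fixes the scale. Some bound of the second kind is needed, since a column supported on $n_1/\nu$ rows looks like zero when $pn_1\ll\nu$. Products of Gaussian factors have $\nu=\mathcal O(\log n)$ after scaling.

**Definition II.2** (Column Incoherence). *The matrix $\mathbf L$, with compact SVD $\mathbf{U\Sigma V}^T$, is **$\mu$-incoherent** if $\max_j\|\mathbf V^Te_j\|^2\le\mu r/n_2$.*

### B. Guarantees for Arbitrary Spectra

*1) Structural Assumptions:* For some $\tau\in(0,1]$:

- (**c1**) $\mathbf L$ is $\mu$-incoherent;
- (**c2**) $\|\mathbf P_{\mathcal L^\perp}\mathbf C_{:,j}\|\ge\tau$ for all $j\in\mathcal I_{\mathbf C}$;
- (**c3**) $\max_j\|\mathbf N_{:,j}\|\le\tau/10$ and $\|\mathbf C+\mathbf N\|^2\le\lambda:=\tau^2n_2/(100\mu r)$.

The second part of (c3) holds if $\|\mathbf N\|^2\le\lambda/4$ and there are at most $\lambda/5$ outliers. Thus order $n_2/(\mu r)$ outliers are allowed, regardless of $p$.

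*2) Recovery Guarantee:*

**Theorem II.1** (Accurate Recovery via Ridge Residuals). *Let $\mathbf M$ be $\nu$-flat and satisfy (c1)–(c3), and let $\delta\in(0,1/2)$. If*

$$p\ge C_0\,\nu\log\frac n\delta\left(\frac{\sqrt{\mu r}}{\tau^4n_1}+\frac{\mu r}{\tau^6\sqrt{n_1n_2}}\right) \tag{3}$$

*for a sufficiently large absolute constant $C_0$, then Algorithm 1 returns $\mathcal I_{\mathbf C}$ with probability at least $1-\delta$.*

### C. Guarantees for Large Ranks

*1) Structural Assumptions:* For some $\tau\in(0,1]$:

- (**f1**) the nonzero singular values of $\mathbf L$ lie in $[\sigma,\kappa\sigma]$;
- (**f2**) $\|\mathbf C_{:,j}\|^2-\kappa^2\|\mathbf P_{\mathcal L}\mathbf C_{:,j}\|^2\ge\tau^2$ for all $j\in\mathcal I_{\mathbf C}$;
- (**f3**) $\max_j\|\mathbf N_{:,j}\|\le\eta$ and $\|\mathbf C+\mathbf N\|\le\eta\sigma$, where $\eta=\tau^2/(100\kappa)$.

Condition (f2) reduces to (c2) when $\kappa=1$. For larger $\kappa$, it requires a wider angle between the outliers and $\mathcal L$.

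*2) Recovery Guarantee:*

**Theorem II.2** (Accurate Recovery via Four-Cycles). *Let $\mathbf M$ be $\nu$-flat and satisfy (f1)–(f3). Let $\delta\in(0,1/2)$ and $\bar r=n_2/\sigma^2$. If*

$$p\ge C_0\frac{\nu\kappa^4}{\tau^4}\log\frac n\delta\left(\frac{\sqrt{\bar r}}{n_1}+\frac{\sqrt{\bar r}}{n_1^{1/2}n_2^{1/4}}\right), \tag{4}$$

*then Algorithm 2 returns $\mathcal I_{\mathbf C}$ with probability at least $1-\delta$.*

If at least half the columns of $\mathbf L$ have norm at least $1/2$, then $\bar r\le8\kappa^2r$.

### D. A Matching Converse

**Theorem II.3** (Necessary Observation Rate). *There are absolute constants $c_1,C_1>0$ with the following property. Suppose $C_1\log^2n\le r\le\min\{n_1,n_2\}/C_1$ and*

$$p\le c_1\max\left\{\frac{\sqrt r}{n_1},\ \frac1{\log n}\min\left\{\frac r{\sqrt{n_1n_2}},\frac{\sqrt r}{n_1^{1/2}n_2^{1/4}}\right\}\right\}. \tag{5}$$

*Then every estimator of $\mathcal I_{\mathbf C}$ fails with probability at least $1/3$ on some matrix with $\mathbf N=0$ and at most one outlier. This matrix is $\mathcal O(\log n)$-flat and satisfies both (c1)–(c3) and (f1)–(f3), with $\mu=\kappa=2$, $\tau=1/2$ and $\bar r=4r$.*

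Up to logarithms, this matches Theorem II.1 when $r\le\sqrt{n_2}$ and Theorem II.2 when $r\ge\sqrt{n_2}$.

## III. PROOF OF MAIN RESULTS

We reduce Theorems II.1 and II.3 to six lemmata. Their proofs, and the proof of Theorem II.2, are in the appendix.

The first three lemmata assume the hypotheses of Theorem II.1 and use the notation of Algorithm 1, with $G=XX^T$. We start by showing that the exact residuals separate inliers from outliers.

**Lemma III.1.** *We have $R_j\le0.05\tau^2$ for $j\notin\mathcal I_{\mathbf C}$, and $R_j\ge0.4\tau^2$ for $j\in\mathcal I_{\mathbf C}$.*

Next, Step 1 approximates the regularized Gram matrix in relative error.

**Lemma III.2.** *With probability at least $1-\delta/2$,*

$$(1-\varepsilon)(G+\lambda I)\preceq\widehat G+\lambda I\preceq(1+\varepsilon)(G+\lambda I). \tag{6}$$

On that event, Step 2 estimates every residual.

**Lemma III.3.** *Given any $\widehat G$ satisfying (6), we have $\max_j|\widehat z_j-R_j|\le11\varepsilon$ with probability at least $1-\delta/2$.*

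Since $11\varepsilon=0.11\tau^2$, Theorem II.1 follows from these three lemmata and the union bound.

The converse rests on an entropy bound for a fixed mask. Given $S_1,\dots,S_b\subseteq\{1,\dots,a\}$, let $s_j=|S_j|$. For $i\ne i'$, let $w_{ii'}$ count the sets containing both indices, and put $w_{ii}=0$. Define

$$w=\max_{i,i'}w_{ii'},\qquad \Delta=\max_i\sum_{i'}w_{ii'}=\max_i\sum_{j:\,i\in S_j}(s_j-1).$$

**Lemma III.4.** *Let $\ell=\log n$, $a,b\le2n$ and $C_1\ell^2\le r\le n$. Suppose*

$$\max_js_j\le c_0r/\ell,\qquad w\le r,\qquad\Delta\le c_0r^2/\ell^2 \tag{7}$$

*for a sufficiently small absolute constant $c_0$. Let $u_1,\dots,u_a$ be uniform on the unit sphere of $\mathbb R^r$, and let $v_1,\dots,v_b\sim\mathcal N(0,I_r)$, all independent.*

*There is an event $\mathcal G$ of probability at least $1-n^{-8}$, determined by the $u_i$, with the following property. If $P$ is the law of $(\langle u_i,v_j\rangle)_{j\le b,\,i\in S_j}$ given $\mathcal G$, and $Q$ is the standard Gaussian law on the same coordinates, then*

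$$\mathrm{KL}(P\|Q)\lesssim1+\ell\,wa\Delta/r^2 .$$

We apply this to two priors. Let $F_1\in\mathbb R^{n_1\times r}$ and $F_2\in\mathbb R^{n_2\times r}$ have independent rows, uniform on the unit sphere in one factor and standard Gaussian in the other.

- Under $\mathsf H_0$, $\mathbf M=F_1F_2^T/\sqrt{2n_1}$.
- Under $\mathsf H_1$, the last column is replaced by an independent $\mathcal N(0,I/(2n_1))$ vector.

The last two lemmata assume the hypotheses of Theorem II.3.

**Lemma III.5.** *For one of the two choices of the spherical factor, the laws of $(\Omega,\mathbf P_\Omega(\mathbf M))$ under $\mathsf H_0$ and $\mathsf H_1$ are within $1/5$ in total variation.*

**Lemma III.6.** *For either choice and either prior, $\mathbf M$ has the properties listed in Theorem II.3 with probability at least $0.95$.*

By Lemma III.5, any estimator errs with probability at least $0.4$ under the equal mixture of the priors. By Lemma III.6, inadmissible matrices account for at most $0.05$ of this. Theorem II.3 follows.

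## IV. DISCUSSION

A column with fewer than $r$ observed entries cannot be tested algebraically, but the correlations among its entries still reveal whether it is an inlier. The first term of $p^\star$ is the cost of detecting those correlations. The second is the cost of learning enough about them from the other columns.

Some gaps remain. We have not optimized the logarithms or the dependence on $\tau,\mu,\nu$ and $\kappa$, and the converse assumes $r\gtrsim\log^2n$. When $r>\sqrt{n_2}$ and only (c1)–(c3) hold, our upper and lower bounds differ by a factor $(r/\sqrt{n_2})^{1/2}$. We report no numerical experiments.

## V. APPENDIX

The standard inequalities used below are stated in Appendix V-H.

### A. Proof of Lemma III.1

For an inlier, take $x=\mathbf{VV}^Te_j$ in (2). Then $\mathbf Lx=\mathbf L_{:,j}$ and $\sqrt\lambda\|x\|\le\tau/10$. The vector $m_j-\mathbf Mx=\mathbf N_{:,j}-(\mathbf C+\mathbf N)x$ has norm at most $\tau/5$. Hence $R_j\le\tau^2/25+\tau^2/100$.

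For an outlier, let $y$ be the unit vector along $\mathbf P_{\mathcal L^\perp}\mathbf C_{:,j}$. Then $\langle y,m_j\rangle\ge0.9\tau$ and $\|\mathbf M^Ty\|^2\le\lambda$. By Cauchy–Schwarz,

$$0.81\tau^2\le y^T(\mathbf{MM}^T+\lambda I)y\cdot R_j/\lambda\le2R_j.\qquad\square$$

### B. Proof of Lemma III.2

Let $X$ be $a\times b$, so that $a\le b$. Write $X_1=X+E$ and $X_2=X+F$. Put

$$\beta^2=\nu/n_1,\quad \ell=\log(n/\delta),\quad\phi=\beta^2\ell/p,\quad\psi=\beta\ell/p,\quad\Theta=\phi\sqrt{ab}.$$

Condition (3) gives $p\sqrt{ab}\ge\ell$, so $\psi^2\le\Theta$. It also gives $\Theta/\lambda\lesssim\varepsilon^2/C_0$. Clearly $\phi a\le\Theta$.

The entries of $E$ are independent and centered, with magnitude at most $4\beta/p$ and variance at most $4\beta^2/p$. For a fixed $H$ with at most $n$ columns, matrix Bernstein applied to $EH=\sum_{i,j}E_{ij}e_iH_{j,:}$ gives

$$\|EH\|\lesssim\sqrt\phi\,\max\{\|H\|_F,\sqrt a\|H\|\}+\psi\max_j\|H_{j,:}\| \tag{8}$$

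except with probability $\delta/(10n)$. The same holds for $F$. We use this $b+4$ times.

Taking $H=I$ and $H=e_j$ gives $\|F\|\lesssim\sqrt{\phi b}+\psi$ and $\max_j\|F_{:,j}\|\lesssim\sqrt\Theta$. Conditioning on $F$ and taking $H=F^T$, which has rank at most $a$, gives

$$\|EF^T\|\lesssim\sqrt{\phi a}\,(\sqrt{\phi b}+\psi)+\psi\sqrt\Theta\lesssim\Theta .$$

Finally, $H=X^T(G+\lambda I)^{-1/2}$ has norm at most one and rank at most $a$. Thus $\|EH\|,\|FH\|\lesssim\sqrt\Theta$.

Since $\widehat G-G$ is the symmetric part of $EX^T+XF^T+EF^T$,

$$\|(G+\lambda I)^{-1/2}(\widehat G-G)(G+\lambda I)^{-1/2}\|\lesssim\sqrt{\Theta/\lambda}+\Theta/\lambda .$$

The left side is at most $\varepsilon$ when $C_0$ is large. $\square$

### C. Proof of Lemma III.3

Let $\Pi$ project onto the range of $Z$, and let $\Pi^\perp=I-\Pi$. By (6), unit vectors in the range of $\Pi$ satisfy $x^TGx\ge2\varepsilon\lambda$, while those in the range of $\Pi^\perp$ satisfy $x^TGx\le6\varepsilon\lambda$. Since $\operatorname{tr}G\le n_2$ and $\lambda=\varepsilon n_2/(\mu r)$,

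$$\operatorname{rank}Z\le\mu r/(2\varepsilon^2),\qquad\|\Pi^\perp G\Pi^\perp\|\le6\varepsilon\lambda . \tag{9}$$

Fix $j$ and write $m=m_j$.

*Bias.* Suppose $n_1\le n_2$. Then $\mathbb ET_j=m^T\widehat GZm$, whereas $\|m\|^2-R_j=m^TG(G+\lambda I)^{-1}m$. By (6),

$$\|\widehat G(\widehat G+\lambda I)^{-1}-G(G+\lambda I)^{-1}\|=\lambda\|(\widehat G+\lambda I)^{-1}-(G+\lambda I)^{-1}\|\le2\varepsilon .$$

The discarded eigenvalues of $\widehat G$ lie in $[-\varepsilon\lambda,4\varepsilon\lambda]$, so truncation adds at most $4\varepsilon$.

Suppose $n_1>n_2$, and let $\bar z=\mathbf M^Tm$. Then $\mathbb ET_j=\bar z^TZ\bar z$, whereas $\|m\|^2-R_j=\bar z^T(G+\lambda I)^{-1}\bar z\le1$. Replacing $G$ by $\widehat G$ changes the latter by at most $2\varepsilon$. By (9), truncation changes it by at most $\|\Pi^\perp\bar z\|^2/((1-\varepsilon)\lambda)\le7\varepsilon$.

In both cases the bias is at most $9\varepsilon$.

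*Variance.* Let $\theta=\nu/(n_1q)$. The energy estimate $q\|A_{:,j}\|^2$ has mean $\|m\|^2$ and variance at most $\theta$. Also $\operatorname{Cov}(A_{:,j})\preceq\theta I$. Given $A$, the coordinates of $B^TA_{:,j}$ are independent with variances at most $\theta\|A_{:,j}\|^2$. Hence

$$\operatorname{Cov}(B^TA_{:,j})\preceq\theta\,\mathbf M^T\mathbf M+(\theta/q)I. \tag{10}$$

For i.i.d. vectors $z,z'$ with mean $\bar z$ and covariance $\Gamma$, and symmetric $W$,

$$\operatorname{Var}(z^TWz')=2\bar z^TW\Gamma W\bar z+\operatorname{tr}(W\Gamma W\Gamma). \tag{11}$$

In the first case take $(z,W,\Sigma)=(A_{:,j},\widehat GZ,I)$. In the second take $(z,W,\Sigma)=(B^TA_{:,j},Z,G+\lambda I)$. In both cases,

$$\Gamma\preceq\zeta\Sigma\ \text{ with }\ \zeta=\theta+\frac{\theta}{q\lambda},\qquad\|\Sigma^{1/2}W\Sigma^{1/2}\|\le2,\qquad\bar z^T\Sigma^{-1}\bar z\le1 .$$

Therefore $\operatorname{Var}T_j\le8\zeta+4\zeta^2\operatorname{rank}Z$. The two terms of (3) give, respectively,

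$$\theta\lesssim\frac{\varepsilon^2}{C_0\sqrt{\mu r}},\qquad\frac\theta{q\lambda}=\frac{\nu\mu r}{\varepsilon n_1n_2q^2}\lesssim\frac{\varepsilon^5}{C_0^2\mu r}.$$

By (9), both the energy estimate and $T_j$ have variance at most $\varepsilon^2/8$ when $C_0$ is large.

Chebyshev's inequality shows that each repetition is within $11\varepsilon$ of $R_j$ with probability at least $3/4$. By Hoeffding's inequality, the median fails with probability at most $e^{-J/8}\le\delta/(2n)$. A union bound over $j$ finishes the proof. $\square$

### D. Proof of Theorem II.2

Each repetition has mean $\bar R_j=\|m_j\|^2-\|\mathbf M^Tm_j\|^2/\sigma^2$. By (f1) and (f3),

$$\|\mathbf P_{\mathcal L}m_j\|-\eta\le\|\mathbf M^Tm_j\|/\sigma\le\kappa\|\mathbf P_{\mathcal L}m_j\|+\eta .$$

For an inlier, the left side is at least $\|m_j\|-2\eta$. Thus $\bar R_j\le4\eta\le0.04\tau^2$.

For an outlier $c=\mathbf C_{:,j}$, the right side is at most $\kappa\|\mathbf P_{\mathcal L}c\|+2\kappa\eta$. Moreover $\kappa\|\mathbf P_{\mathcal L}c\|\le\|c\|\le1.01$ and $\|m_j\|\ge\|c\|-\eta$. So (f2) gives $\bar R_j\ge\tau^2-8\kappa\eta\ge0.92\tau^2$.

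Let $K=\mathbf M^T\mathbf M$. Then $\|K\|\le2\kappa^2\sigma^2$ and $\|K\|_F^2\le n_2\|K\|$. Put $\xi=\nu\bar r/(q^2n_1\sqrt{n_2})$, and keep $\theta=\nu/(n_1q)$. By (10) and (11),

$$\operatorname{Var}T_j\lesssim\frac1{\sigma^4}\left(\theta\|K\|^2+\frac\theta q\|K\|+\theta^2\|K\|_F^2+\frac{\theta^2n_2}{q^2}\right)\lesssim\kappa^4\theta+\kappa^2\xi+\kappa^2\theta^2\bar r+\xi^2 .$$

Condition (4) gives $\theta\lesssim\tau^4/(C_0\kappa^4\sqrt{\bar r})$ and $\xi\lesssim\tau^8/(C_0^2\kappa^8)$. Also $\bar r\ge1/2$, because $\sigma^2\le\|\mathbf L\|_F^2\le2n_2$.

For large $C_0$, the energy estimate and $T_j$ are therefore each within $\tau^2/5$ of their means with probability at least $7/8$. The median argument of Appendix V-C completes the proof. $\square$

### E. Proof of Lemma III.4

Sets with $s_j\le1$ contribute only independent standard Gaussian coordinates, so we discard them. If none remain, the claim is trivial. We may thus assume $w\ge1$.

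Let $\pi$ be the law of the $a\times r$ matrix $U$ with rows $u_i$. For a matrix $X$ with unit rows, let $X_j$ consist of the rows in $S_j$, and set $H_j(X)=X_jX_j^T-I$. This matrix has zero diagonal. Matrices indexed by $S_j$ are padded with zeros when summed over $j$.

Put $\alpha_j^2=C_2(s_j-1)\ell/r$, for a large absolute constant $C_2$. If $c_0$ is small, (7) gives

$$\alpha_j\le\frac1{100},\qquad\max_i\sum_{j:\,i\in S_j}\alpha_j^2\le\frac r{100},\qquad\Xi:=\sum_js_j\alpha_j^2\lesssim\frac{\ell a\Delta}r . \tag{12}$$

*Step 1: The good event.* Define

$$\mathcal G=\Big\{U:\ \|H_j(U)\|\le\alpha_j\text{ for all }j,\quad\Big\|\sum_jH_j(U)\Big\|\le\frac r{100}\Big\}.$$

Write the rows as normalized Gaussian vectors. Lemma V.2 then gives $\|H_j(U)\|\lesssim\sqrt{(s_j+\ell)/r}$ except with probability $n^{-20}$. This implies $\|H_j(U)\|\le\alpha_j$ for large $C_2$.

For the second requirement, let $W=(w_{ii'})$, so that $\|W\|\le\Delta$. Let $D_t$ be the diagonal matrix holding column $t$ of $U$. Then

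$$\sum_jH_j(U)=\sum_{t=1}^rD_tWD_t .$$

Except with probability $n^{-12}$, all entries satisfy $U_{it}^2\lesssim\ell/r$. Given their magnitudes, their signs are independent and uniform. The summands are then independent and centered, with norms $\lesssim\ell\Delta/r$. The sum of their second moments is diagonal, with entries

$$\sum_t U_{it}^2\sum_{i'}w_{ii'}^2U_{i't}^2\lesssim\ell w\Delta/r .$$

Except with probability $n^{-12}$, matrix Bernstein bounds the norm of the sum by a constant times $\ell\sqrt{w\Delta/r}+\ell^2\Delta/r\le(\sqrt{c_0}+c_0)r$. Hence $\pi(\mathcal G)\ge1-n^{-8}$. Write $\pi_{\mathcal G}$ for the conditioned law.

*Step 2: The second moment.* Fix $U\in\mathcal G$ and put $E_j=H_j(U)$. Given $U$, the observed blocks are independent with laws $\mathcal N(0,I+E_j)$. Their densities relative to $\mathcal N(0,I)$ are

$$\Lambda_j(y)=\det(I+E_j)^{-1/2}\exp\big(\tfrac12y^T(I+E_j)^{-1}E_jy\big).$$

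For symmetric $H$ with $\|H\|\le1$, Gaussian integration gives

$$\mathbb E_{y\sim\mathcal N(0,I+H)}\Lambda_j(y)=e^{f_j(H)},\qquad f_j(H):=-\tfrac12\log\det(I-E_jH). \tag{13}$$

Set $F(X)=\sum_jf_j(H_j(X))$. By Jensen's inequality,

$$\mathrm{KL}(P\|Q)\le\log\mathbb E_Q\Big(\frac{dP}{dQ}\Big)^2=\log\mathbb E_{U\sim\pi_{\mathcal G}}\mathbb E_{X\sim\pi_{\mathcal G}}e^{F(X)} .$$

By (12), it suffices to show, for each fixed $U\in\mathcal G$, that

$$\log\mathbb E_{\pi_{\mathcal G}}e^F\lesssim1+w\,\Xi/r . \tag{14}$$

We will use a Taylor bound. The matrix $B_j(H)=(I-E_jH)^{-1}E_j$ is symmetric, with

$$\|B_j(H)\|\le2\alpha_j,\qquad\|B_j(H)-E_j\|\le2\alpha_j^2 . \tag{15}$$

The first two derivatives of $f_j$ in a symmetric direction $D$ are $\frac12\operatorname{tr}(B_jD)$ and $\frac12\operatorname{tr}(B_jDB_jD)$. Thus, for $\|H\|,\|H'\|\le1$,

$$\big|f_j(H')-f_j(H)-\tfrac12\operatorname{tr}\big(B_j(H)(H'-H)\big)\big|\le\alpha_j^2\|H'-H\|_F^2 . \tag{16}$$

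*Step 3: A quadratic upper bound.* Let $X,Z\in\mathcal G$ and $D=X-Z$. Denote the rows of $Z$ and $D$ by $z_i$ and $d_i$. Put $B_j=B_j(H_j(Z))$ and $\mathcal B=\sum_jB_j$. Since

$$\|H_j(X)-H_j(Z)\|_F\le(\|X_j\|+\|Z_j\|)\,\|X_j-Z_j\|_F ,$$

the bounds (16) and (12) give

$$F(X)\le F(Z)+\operatorname{tr}(D^T\mathcal BZ)+\tfrac12\operatorname{tr}(D^T\mathcal BD)+\tfrac{5r}{100}\|D\|_F^2 .$$

For any vector $x$, we have $|x^T\sum_j(B_j-E_j)x|\le\sum_j2\alpha_j^2\|x_{S_j}\|^2\le\frac{2r}{100}\|x\|^2$. Since $U\in\mathcal G$, it follows that $\|\mathcal B\|\le3r/100$.

Write row $i$ of $\mathcal BZ$ as $\gamma_iz_i+h_i$, with $h_i\perp z_i$. Because $E_j$ has zero diagonal, (15) gives

$$|\gamma_i|=\Big|\sum_{j:\,i\in S_j}\big[B_j(I+H_j(Z))\big]_{ii}\Big|\le\sum_{j:\,i\in S_j}4\alpha_j^2\le\frac{4r}{100}.$$

The rows of $X$ and $Z$ are unit vectors, so $\langle d_i,z_i\rangle=-\|d_i\|^2/2$. Also $\langle d_i,h_i\rangle\le\frac r{100}\|d_i\|^2+\frac{25}r\|h_i\|^2$. Collecting terms,

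$$F(X)\le F(Z)+\frac{25}r\sum_i\|h_i(Z)\|^2+\frac r{10}\|X-Z\|_F^2 . \tag{17}$$

*Step 4: Transport.* Let $\tilde\pi$ be the probability law proportional to $e^F\pi_{\mathcal G}$, and let $\mathcal K=\mathrm{KL}(\tilde\pi\|\pi_{\mathcal G})$. Then

$$\log\mathbb E_{\pi_{\mathcal G}}e^F=\mathbb E_{\tilde\pi}F-\mathcal K .$$

Apply Lemma V.3 to both $\tilde\pi$ and $\pi_{\mathcal G}$, and use the triangle inequality. This yields a coupling of $X\sim\tilde\pi$ and $Z\sim\pi_{\mathcal G}$ with

$$\mathbb E\|X-Z\|_F^2\le\frac4{r-2}\Big(\mathcal K+2\log\frac1{\pi(\mathcal G)}\Big)\le\frac8r(\mathcal K+1).$$

Taking expectations in (17), the term $-\mathcal K$ absorbs the transport cost up to a constant:

$$\log\mathbb E_{\pi_{\mathcal G}}e^F\le\mathbb E_{\pi_{\mathcal G}}F+\frac{25}r\,\mathbb E_{\pi_{\mathcal G}}\sum_i\|h_i\|^2+1 . \tag{18}$$

*Step 5: The gradient term.* Let $Z\sim\pi$. For $i\in S_j$, let $h_{ij}$ be the component orthogonal to $z_i$ of row $i$ of $B_jZ_j$ if $\|H_j(Z)\|\le\alpha_j$, and zero otherwise. On $\mathcal G$, we have $h_i=\sum_{j:\,i\in S_j}h_{ij}$.

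Condition on $z_i$. Applying the orthogonal map $2z_iz_i^T-I$ to the other rows preserves their law and all inner products, but negates $h_{ij}$. So $h_{ij}$ has conditional mean zero.

Its Hoeffding decomposition in the other rows therefore has the form $h_{ij}=\sum_Th_{ij,T}$, over nonempty $T\subseteq S_j\setminus\{i\}$. Components with different $T$ are orthogonal, and each $T$ occurs for at most $w$ values of $j$. By Cauchy–Schwarz,

$$\mathbb E\Big\|\sum_jh_{ij}\Big\|^2\le w\sum_j\mathbb E\|h_{ij}\|^2 .$$

By (15), $\sum_{i\in S_j}\|h_{ij}\|^2\le5s_j\alpha_j^2$. Since $\pi(\mathcal G)\ge1/2$,

$$\mathbb E_{\pi_{\mathcal G}}\sum_i\|h_i\|^2\le10\,w\,\Xi . \tag{19}$$

*Step 6: The mean.* Fix $j$ and drop it from the notation for $s,\alpha,E,f,B,\Lambda$. We compare the spherical rows with Gaussian rows.

Let $Z\sim\pi$ and $H=H_j(Z)$. Let $R=\operatorname{diag}(\rho_i)$, where the $r\rho_i^2$ are independent $\chi_r^2$ variables, independent of $Z$. Then $Y=RZ_j$ has i.i.d. $\mathcal N(0,1/r)$ entries. Put $H'=YY^T-I=R(I+H)R-I$, and define the independent events

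$$\mathcal A_1=\{\|H\|\le\alpha\},\qquad\mathcal A_2=\{\max_i|\rho_i-1|\le0.1\}.$$

Their intersection $\mathcal A$ has probability at least $1-2n^{-20}$. On $\mathcal A$, we have $\|H'\|\le1/4$ and $\|H'-H\|_F\le3\|R-I\|_F$.

Given $\mathcal A_2$, the $\rho_i$ remain i.i.d. Each has been conditioned on an event whose complement is exponentially small in $r$. So $\mathbb E(\rho-1)^2$, $|\mathbb E\rho^2-1|$ and $|(\mathbb E\rho)^2-1|$ are all $\mathcal O(1/r)$. Averaging over $R$ gives

$$\mathbb E_R(H'-H)=\big((\mathbb E\rho)^2-1\big)H+(\mathbb E\rho^2-1)I .$$

On $\mathcal A_1$, (15) and $\operatorname{tr}E=0$ bound both $|\operatorname{tr}(B(H)H)|$ and $|\operatorname{tr}B(H)|$ by $2s\alpha^2$. Hence (16) yields

$$\mathbb E[f(H)\mid\mathcal A_1]\le\mathbb E[f(H')\mid\mathcal A]+\mathcal O(s\alpha^2/r). \tag{20}$$

By (13), $e^{f(H')}=\mathbb E_v\Lambda(Yv)$ for $v\sim\mathcal N(0,I_r)$. On $\mathcal A$, tilting the law of $v$ by $\Lambda(Yv)$ produces a centered Gaussian with covariance at most $\frac{50}{49}I$. This gives mass at most $2e^{-r/10}$ to $\{\|v\|^2>2r\}$. With $t=\|v\|^2/r$, we obtain

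$$e^{f(H')}\mathbf 1_{\mathcal A}\le(1+n^{-20})\,\mathbb E_v\big[\Lambda(Yv)\mathbf 1_{t\le2}\big].$$

Now average over the unconditioned $Y$. Given $v$, we have $Yv\sim\mathcal N(0,tI)$. For $t\le2$, (13) and $\operatorname{tr}E=0$ give

$$\mathbb E_Y\Lambda(Yv)=\det(I-(t-1)E)^{-1/2}\le e^{\varphi(t-1)^2},\qquad\varphi:=\|E\|_F^2\le s\alpha^2\le r/16 .$$

The $\chi^2$ tail bound then gives

$$\mathbb E\big[e^{\varphi(t-1)^2}\mathbf 1_{t\le2}\big]\le1+\int_0^14\varphi x\,e^{(\varphi-r/8)x^2}dx\le1+\frac{32\varphi}r .$$

By Jensen's inequality and (20), $\mathbb E[f(H)\mid\mathcal A_1]\lesssim s\alpha^2/r+n^{-20}$.

On $\mathcal A_1$ we have $|f(H)|\le n$. Conditioning further on $\mathcal G\subseteq\mathcal A_1$ therefore changes the mean by $\mathcal O(n^{-7})$. Summing over $j$,

$$\mathbb E_{\pi_{\mathcal G}}F\lesssim1+\Xi/r . \tag{21}$$

Substituting (19) and (21) into (18) proves (14). $\square$

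### F. Proof of Lemma III.5

**Case 1:** $p\le c_1\sqrt r/n_1$. Let $F_1$ be spherical. Condition on $F_1$, $\Omega$ and all columns but the last. After rescaling, the observed part of the last column is $\mathcal N(0,I+E)$ under $\mathsf H_0$ and $\mathcal N(0,I)$ under $\mathsf H_1$. Here $I+E$ is the Gram matrix of the observed rows of $F_1$.

The distance between these laws is at most $2\|E\|_F$. Indeed, if $\|E\|_F\le1/2$, their relative entropy is at most $\|E\|_F^2/2$ and Pinsker's inequality applies. Otherwise the bound is trivial. Since $\mathbb E\|E\|_F^2\le p^2n_1^2/r$, we get $\mathrm{TV}\le2c_1\le1/5$.

**Case 2:** $p$ is bounded by the second term of (5). Extend the model $\mathsf H_0$ and its mask to $2n_2$ columns. Let $a=\min\{n_1,2n_2\}$ and $b=\max\{n_1,2n_2\}$, and make the factor with $a$ rows spherical. The mask defines sets $S_1,\dots,S_b$. With $\ell=\log n$ and $x=p^2ab$, we have

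$$x\le2c_1^2\min\{r^2,r\sqrt{n_2}\}/\ell^2,\qquad pa\le\sqrt x .$$

Binomial tail bounds show that, with probability at least $1-1/n$,

$$\max_js_j\lesssim\sqrt x+\ell,\qquad w\lesssim x/a+\ell,\qquad\Delta\lesssim x+\ell^2 .$$

For the last bound, each index $i$ lies in $\mathcal O(pb+\ell)$ sets. Given these sets, $\sum_{i'}w_{ii'}$ is binomial with mean $\mathcal O(x+\ell\sqrt x)$.

Fix such a mask. For small $c_1$ and large $C_1$, condition (7) holds. Lemma III.4 and $a\le2n_2$ give

$$\mathrm{KL}(P\|Q)\lesssim1+\frac{\ell x^2+\ell^3x+a\ell^2x+a\ell^4}{r^2}\lesssim\Big(c_1^2+\frac1{C_1}\Big)n_2 .$$

We may thus take $\mathrm{KL}(P\|Q)\le n_2/100$.

It remains to pass from the whole matrix to one column, which we do by the argument behind Han's inequality [17]. Put the $2n_2$ columns in uniformly random order. Let $\mathcal D_t$ be the expected relative entropy, with respect to the standard Gaussian law, of the observed part of the $t$-th column given its predecessors, under $P$.

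The chain rule gives $\sum_t\mathcal D_t=\mathrm{KL}(P\|Q)$. Dropping the conditioning on the first column can only decrease expected relative entropy, by convexity. Since the order is uniform, $0\le\mathcal D_t\le\mathcal D_{t+1}$. Therefore

$$\mathcal D_{n_2}\le\mathrm{KL}(P\|Q)/n_2\le1/100 .$$

By Pinsker's inequality, replacing the last of the first $n_2$ columns by independent standard Gaussians changes their joint law by at most $\sqrt{1/200}$ in TV, on average over the order. Removing the conditioning on $\mathcal G$ costs at most $2n^{-8}$, and bad masks cost at most $1/n$.

Without the conditioning, the columns and their masks are exchangeable. Averaging over the mask and the order thus gives exactly the rescaled observation laws under $\mathsf H_0$ and $\mathsf H_1$. Their distance is less than $1/5$. $\square$

### G. Proof of Lemma III.6

A spherical factor with $m$ rows has nominal squared row norm $1$ and nominal squared singular values $m/r$. For a Gaussian factor, the nominal values are $r$ and $m$. By Lemma V.2 and the assumed range of $r$, all these quantities are within $1\%$ of nominal with probability at least $0.99$. This remains true after deleting the last row of $F_2$.

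On that event, the inliers have squared norms in $[0.45,0.55]$, and the nonzero squared singular values of $\mathbf L$ lie in $[n_2/(4r),n_2/r]$. Each leverage $\|\mathbf V^Te_j\|^2$ is at most a squared row norm of the inlier factor $F_2$ divided by its least squared singular value, hence at most $2r/n_2$.

Every entry of $\sqrt{2n_1}\,\mathbf M$ is marginally standard Gaussian. So all entries of $\mathbf M$ have square $\mathcal O(\log n/n_1)$ with probability at least $0.99$.

With probability at least $0.99$, the outlier $c$ satisfies $\|c\|^2\in[0.45,0.55]$ and $\|\mathbf P_{\mathcal L}c\|^2\le r/n_1\le0.01$. This gives (c2) and (f2). Finally, $\|\mathbf C\|\le1$ and $n_2/r\ge C_1$ give (c3) and (f3). $\square$

### H. Standard Results

**Lemma V.1** (Matrix Bernstein [13]). *Let $X_i$ be independent centered $d_1\times d_2$ matrices with $\|X_i\|\le R$. Let $v=\max\{\|\sum\mathbb EX_iX_i^T\|,\|\sum\mathbb EX_i^TX_i\|\}$. Then $\|\sum X_i\|\le\sqrt{2vt}+2Rt/3$ with probability at least $1-(d_1+d_2)e^{-t}$.*

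**Lemma V.2** (Gaussian concentration; see [14]). *For $s\le m$, all singular values of an $s\times m$ standard Gaussian matrix lie within $\sqrt s+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$. Also, $\Pr(|\chi_m^2/m-1|>x)\le2e^{-mx^2/8}$ for $0<x\le1$.*

**Lemma V.3** (Transport on spheres [15], [16]). *Let $\pi$ be uniform on a product of unit spheres in $\mathbb R^r$, with $r\ge3$. Every law $\pi'$ on this product admits a coupling $X\sim\pi'$, $Z\sim\pi$ with*

$$\mathbb E\|X-Z\|_F^2\le\frac{2\,\mathrm{KL}(\pi'\|\pi)}{r-2}.$$

This is Talagrand's inequality under the Ricci curvature bound $r-2$, together with the fact that chordal distance is at most geodesic distance.
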